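\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\LARGE \bf A Short Stability Proof for Model-Free Generic Robust Control of Servo-Driven Actuators with Bounded Lumped Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generic robust control (GRC) of Shahna and Mattila applies one adaptive law to every subsystem of an electric, hydraulic, or pneumatic actuator with saturated inputs. Their main result is the uniform exponential convergence of the tracking error to a ball. This paper gives a short, self-contained proof under their assumption that the lumped uncertainties, divided by the input coefficients, are bounded along the solution. The proof penalizes only the shortfall of each adaptive gain and follows the subsystem whose Lyapunov function is largest. It covers all positive control gains, all initial conditions, and time-varying saturation factors with no prior lower bound. The radius of the ball does not depend on the initial state, and the rate is uniform on bounded sets of initial states. An example shows that, under saturation, no single rate can serve all initial states.
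\end{abstract}

\section{Introduction}
Servo-driven actuators work under uncertain loads and hard input limits, and accurate models of their energy conversion are rarely available. For this setting, Shahna and Mattila \cite{grc} proposed the generic robust control (GRC) framework. It splits an actuator into three or four scalar subsystems and gives each an adaptive gain with leakage, a robustness device due to Ioannou and Kokotovi\'c \cite{ik}. Their main result \cite[Eqs. (65)--(67)]{grc} is exponential convergence of the tracking error to a ball, a notion introduced in \cite{cl}. The derivation takes about forty displayed equations and refers to earlier papers for its last step. In \cite{sbfc}, that step uses an auxiliary function of the decay rate and a comparison of running suprema. The main obstacle is saturation, which multiplies each input by a factor that varies in time and can jump. This factor appears in the Lyapunov function of \cite{grc} and is treated as a constant when that function is differentiated. The analyses of related controllers in \cite{sbfc,blf} instead weight the Lyapunov function by a positive lower bound on the factor. Since the factor tends to zero as the commanded input grows, such a bound presupposes that the input is bounded.

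Accordingly, this paper proves the result of \cite{grc} by an argument whose Lyapunov function does not contain the saturation factor. Two known ideas are used. The positive part of a gain deficit appears in the estimates of Karafyllis and Krstic \cite{dads}, where the gain never decreases and the input coefficient has a positive infimum. Taking the maximum of subsystem Lyapunov functions is the small-gain construction of Jiang, Mareels, and Wang \cite{jmw}. The step added here is that, with a one-sided penalty, the saturation factor can be pulled out of the whole derivative outside a fixed bounded range of the Lyapunov function, even with leakage. No result from the cited works is needed. Under the uncertainty assumption of \cite{grc}, the contributions are as follows: 1) One subsystem lemma and one scalar differential inequality give the convergence estimate, with explicit constants. 2) Boundedness of the commanded inputs is obtained along the way, so no lower bound on the saturation factors is assumed. 3) The rate is uniform on bounded sets of initial states, and an example shows that it cannot be uniform over all of them.

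\section{Unifying Formulation and Control Law}
\subsection{Actuation System Model}
Let $n\in\{3,4\}$. The actuator model of \cite{grc} is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_1&=\alpha_1x_2+F_1(x,t)+D_1(t),\\
\dot x_j&=\alpha_j\,\mathrm{Sat}_j(u_j)+F_j(x,t)+D_j(t),\quad 2\le j\le n,
\end{aligned}
\end{equation}
with unknown constants $\alpha_j>0$, uncertainties $F_j$, and disturbances $D_j$. Here every quantity of subsystem $j$ carries the index $j$, whereas the controller quantities in \cite{grc} carry $j-1$. The saturation is written as $\mathrm{Sat}_j(u_j)=s_ju_j+\sigma_j$. The factor $s_j$ equals $1$ between the input limits and $1/(1+|u_j|)$ elsewhere, and $\sigma_j$ is the remainder. The virtual control $u_1$ is not saturated, so $s_1=1$. In all cases,
\begin{equation}\label{sat}
\frac{1}{1+|u_j|}\le s_j\le 1 .
\end{equation}

\subsection{The GRC Closed Loop}
Let $x_{jd}$ be the references listed in \cite[Table I]{grc}, so that $x_{2d}=\dot x_{1d}$. The tracking errors are $z_2=x_2-x_{2d}-u_1$ and $z_j=x_j-x_{jd}$ for $j\ne2$. For positive gains $k_j,\epsilon_j,\gamma_j,\delta_j$, the controller is
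\begin{equation}\label{control}
\begin{gathered}
u_2=-g_2z_2-z_1,\qquad u_j=-g_jz_j\quad(j\neq 2),\\
g_j=\tfrac12(k_j+\epsilon_j\hat\chi_j),
\end{gathered}
\end{equation}
with the adaptive laws
\begin{equation}\label{adapt}
\dot{\hat\chi}_j=\gamma_jh_j,\qquad h_j=\tfrac12\epsilon_jz_j^2-\delta_j\hat\chi_j .
\end{equation}
Put $F_2^*=F_2-\dot u_1$, and $F_j^*=F_j$ for $j\ne 2$. Put $D_1^*=D_1+(\alpha_1-1)\dot x_{1d}$, which corrects a sign in \cite{grc}, and $D_j^*=D_j-\dot x_{jd}+\alpha_j\sigma_j$ for $j\ge2$. With $f_j=(F_j^*+D_j^*)/(\alpha_js_j)$, all subsystems take the same form:
\begin{equation}\label{error}
\begin{gathered}
\dot z_j=\alpha_js_j\,(w_j-g_jz_j),\\
w_1=z_2+f_1,\quad w_2=f_2-z_1,\quad w_j=f_j\ \ (j\ge3).
\end{gathered}
\end{equation}
A solution is a locally absolutely continuous pair $(z,\hat\chi)$ that satisfies \eqref{adapt} and \eqref{error} almost everywhere on an interval $[t_0,T)$, where $T\le\infty$.

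\textbf{Assumption 1} \cite[Eqs. (29), (44), (53), (54)]{grc}\textbf{:} There are positive constants $\zeta_j,d_j,\bar r_j$ and functions $0<r_j\le\bar r_j$ such that, along the solution,
\[
|F_j^*|\le\alpha_js_j\zeta_jr_j,\qquad |D_j^*|\le\alpha_js_jd_j .
\]
Consequently, $|f_j|\le b_j:=\zeta_j\bar r_j+d_j$.

\textbf{Remark 1:} The terms $F_j^*$ and $D_j^*$ contain derivatives of control signals. Assumption 1 is therefore a condition on the closed loop, here as in \cite{grc}. This paper does not derive it from the physical models.

\subsection{The Convergence Estimate}
For arbitrary $\mu_j,\lambda_j>0$, the quantities used in \cite{grc} are
\begin{gather*}
\chi_j^*=\frac{2}{\epsilon_j}(\mu_j\zeta_j^2+\lambda_jd_j^2),\qquad
\tilde\mu=\sum_j\Big(\frac1{4\lambda_j}+\frac{\delta_j\chi_j^{*2}}{2}\Big),\\
V=\frac12\sum_j\Big(\frac{z_j^2}{\alpha_js_j}+\frac{(\hat\chi_j-\chi_j^*)^2}{\gamma_j}\Big),
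\end{gather*}
and $\Psi=\min_j\min\{k_j,\gamma_j\delta_j\}$. Let $S_{\min}$ be the smallest of the weights $(\alpha_js_j)^{-1}$, so that $S_{\min}\le1/\alpha_1$. The main result of \cite{grc} is the estimate
\begin{equation}\label{target}
\|z(t)\|^2\le\frac{2\big(V(t_0)e^{-\bar\iota(t-t_0)}+\tilde\mu\Psi^{-1}\big)}{S_{\min}(1-Q^*)} .
\end{equation}
The constants $\bar\iota$ and $Q^*$ are not specified there. As in the corresponding step of \cite{sbfc}, the claim is that some $\bar\iota>0$ and $Q^*\in(0,1)$ satisfy \eqref{target}.

\section{Stability Analysis}
Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Set
\[
a=\min_j\min\{\alpha_jk_j,\gamma_j\delta_j\},\qquad \bar\alpha=\max_j\alpha_j .
\]
Fix any constants $c_j\ge4\alpha_j/(a\epsilon_j)$. They are used only in the analysis and place no restriction on the gains. Define
\begin{align}
R&=\max_j\Big\{\frac{2\delta_jc_j}{\epsilon_j}+\frac{2\alpha_j}{a}\Big(\frac{2b_j^2}{\epsilon_jc_j}+\delta_jc_j^2\Big)\Big\},\label{R}\\
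E_0&=\max_j\Big\{z_j(t_0)^2+\frac{2\alpha_j}{\gamma_j}\big(\hat\chi_j(t_0)^-\big)^2\Big\}.\notag
\end{align}
Since $a\le\gamma_j\delta_j$, every $j$ satisfies
\begin{equation}\label{Rlow}
R\ge\frac{2\delta_jc_j}{\epsilon_j}+\frac{2\alpha_jc_j^2}{\gamma_j}.
\end{equation}

\textbf{Theorem 1:} \emph{Consider any positive gains and any solution along which Assumption 1 holds. Then $z$, $\hat\chi$, and $u$ are bounded, and for all $t\in[t_0,T)$,
\begin{equation}\label{main}
\|z(t)\|^2\le n\big(R+E_0e^{-\bar\iota(t-t_0)}\big),\qquad \bar\iota=\frac{a\,\underline s}{2},
\end{equation}
where $\underline s=\inf_{j,t}s_j(t)$. The number $\underline s$ has a positive lower bound that depends only on the gains, the constants $\alpha_j,b_j,c_j$, and a bound on $\|(z,\hat\chi)(t_0)\|$. Moreover, \eqref{target} holds with this $\bar\iota$ and with a constant $Q^*\in(0,1)$ that is independent of the initial state.}

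\subsection{A Single Subsystem}
For each subsystem, define
\[
U_j=z_j^2+\frac{\alpha_j}{\gamma_j}\,p_j^2,\qquad p_j=(c_j-\hat\chi_j)^+ .
\]
This is a continuously differentiable function of $(z_j,\hat\chi_j)$.

\textbf{Lemma 1:} \emph{At almost every time at which $U_j>R$,
\begin{equation}\label{lemma}
\dot U_j\le s_j\Big(-aU_j+\frac{\alpha_jw_j^2}{\epsilon_jc_j}+\alpha_j\delta_jc_j^2\Big).
\end{equation}}

\emph{Proof:} Drop the index $j$. By \eqref{adapt} and \eqref{error},
\[
\dot U=2\alpha\,[\,s\,z(w-gz)-ph\,].
\]
If $ph<0$, then $0\le\epsilon z^2/(2\delta)<\hat\chi<c$. This gives $z^2<2\delta c/\epsilon$ and $p<c$, so $U<R$ by \eqref{Rlow}. Hence $U>R$ forces $ph\ge0$, and since $s\le1$,
\[
\dot U\le s\cdot2\alpha\,[\,z(w-gz)-ph\,].
\]
Now $\hat\chi+p\ge c$ and $2\hat\chi p=2(c-p)p\le c^2-p^2$. Also, $\alpha(kz^2+\delta p^2)\ge aU$. Therefore,
\begin{equation}\label{bracket}
\begin{aligned}
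2\alpha&[\,z(w-gz)-ph\,]\\
&=\alpha\,[\,2zw-kz^2-\epsilon(\hat\chi+p)z^2+2\delta\hat\chi p\,]\\
&\le-aU+\alpha(2zw-\epsilon cz^2)+\alpha\delta c^2 .
\end{aligned}
\end{equation}
Finally, $2zw-\epsilon cz^2\le w^2/(\epsilon c)$. \hfill$\blacksquare$

\subsection{The Whole System}
\emph{Proof of Theorem 1:} Let $M=\max_jU_j$ and $N=(M-R)^+$. Both are locally absolutely continuous, so at almost every time they and all the $U_j$ are differentiable. Consider such a time. If $N=0$, then $N$ is at a minimum and $\dot N=0$. If $N>0$, choose $j$ with $U_j=M$. Then $M-U_j$ is at a minimum, so $\dot N=\dot U_j$. By \eqref{error} and Assumption 1, $w_j^2\le2M+2b_j^2$. Lemma 1, the choice of $c_j$, and \eqref{R} give
\[
\dot N\le s_j\Big(-aM+\frac{2\alpha_j(M+b_j^2)}{\epsilon_jc_j}+\alpha_j\delta_jc_j^2\Big)\le-\frac a2s_j(M-R).
\]
In both cases,
\begin{equation}\label{N}
\dot N\le-\frac a2\big(\min_js_j\big)N .
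\end{equation}
Furthermore, $p_j^2\le2c_j^2+2(\hat\chi_j^-)^2$ and \eqref{Rlow} give $N(t_0)\le E_0$.

By \eqref{N}, $N$ does not increase, so $|z_j|\le Z:=\sqrt{R+E_0}$. Equation \eqref{adapt} is a stable first-order filter of $z_j^2$. Together with \eqref{control}, it yields
\begin{align*}
|\hat\chi_j|&\le X_j:=\max\{|\hat\chi_j(t_0)|,\ \epsilon_jZ^2/(2\delta_j)\},\\
|u_j|&\le\bar u:=Z\big(1+\tfrac12\max_i(k_i+\epsilon_iX_i)\big).
\end{align*}
Thus $\underline s\ge1/(1+\bar u)$ by \eqref{sat}, which is the asserted lower bound. Integrating \eqref{N} now gives $N(t)\le E_0e^{-\bar\iota(t-t_0)}$. Since $\|z\|^2\le n(R+N)$, this proves \eqref{main}.

It remains to match the constants of \eqref{target}. Because $s_j\le1$ and $\hat\chi_j^-\le|\hat\chi_j-\chi_j^*|$, we have $E_0\le4\bar\alpha V(t_0)$. Define $Q^*\in(0,1)$ by
\[
\frac{2\alpha_1}{1-Q^*}=n\max\Big\{4\bar\alpha,\ \frac{\Psi R}{\tilde\mu}\Big\}.
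\]
Since $1/S_{\min}\ge\alpha_1$, the right side of \eqref{target} is at least that of \eqref{main}. \hfill$\blacksquare$

\textbf{Remark 2:} If all $\hat\chi_j(t_0)\ge0$, then $E_0\le\|z(t_0)\|^2$, and \eqref{main} takes the usual form of exponential convergence to a ball:
\[
\|z(t)\|\le\sqrt{nR}+\sqrt n\,\|z(t_0)\|\,e^{-\bar\iota(t-t_0)/2}.
\]
If a bound $s_j\ge s_0>0$ is known in advance, as in \cite{sbfc}, the single rate $\bar\iota=as_0/2$ serves all initial states.

\textbf{Remark 3:} Hold the bounds $b_j$ and the other gains fixed, and let all $\epsilon_j=\epsilon$ grow. The choice $c_j=\epsilon^{-1/3}$ is then eventually admissible, and the radius $\sqrt{nR}$ is $O(\epsilon^{-1/3})$. In a given application the $b_j$ may themselves depend on the gains; see Remark 1.

\section{Two Cases of the GRC-Applied Mechanism}
Neither case is needed for Theorem 1. The first compares constants with \cite{grc}, and the second shows that the dependence of $\bar\iota$ on the initial state cannot be removed.

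\subsection{Case 1: No Saturation}
If all $s_j\equiv1$, the left side of \eqref{bracket} equals $\dot U_j$, and \eqref{bracket} holds for every $c_j>0$. Take $c_j=\chi_j^*$ and $W=\sum_jU_j/(2\alpha_j)$, so that $W\le V$. In the sum, the terms $\pm z_1z_2$ cancel. Young's inequality gives
\[
z_jf_j-\tfrac12\epsilon_j\chi_j^*z_j^2\le\frac{r_j^2}{4\mu_j}+\frac1{4\lambda_j},
\]
and hence
\[
\dot W\le-aW+\sum_j\frac{r_j^2}{4\mu_j}+\tilde\mu .
\]
This is \cite[Eq. (64)]{grc} for $W$, with the same residual terms. The rate is $a$ in place of $\Psi$ because the weights $1/\alpha_j$ produce factors $\alpha_j$, which are omitted there.

\subsection{Case 2: Deep Saturation}
\textbf{Proposition 1:} \emph{For any positive gains, there is a system \eqref{plant} with a family of solutions that satisfy Assumption 1 with common constants, but for which no single pair $\bar\iota>0$, $Q^*<1$ satisfies \eqref{target}.}

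\emph{Proof:} Take $n=3$, $\alpha_j=1$, $F_j=D_j=0$, $x_{1d}=0$, $x_{3d}=u_2$, and input limits $\pm1$. Start from $x(t_0)=(0,0,\rho)$ with $\rho>0$, and $\hat\chi(t_0)=0$. Then $z_1$, $z_2$, $u_1$, and $u_2$ remain zero, and $\dot z_3=\mathrm{Sat}_3(u_3)$. The solution exists for all $t\ge t_0$, because $|\dot z_3|\le1$ and \eqref{adapt} is linear in $\hat\chi$. The only nonzero lumped term is $D_3^*=\sigma_3$. It vanishes between the limits, and elsewhere
\[
|\sigma_3|=1-\frac{|u_3|}{1+|u_3|}=s_3 .
\]
Thus Assumption 1 holds with $\zeta_j=r_j=d_j=1$ for every $\rho$.

Here $S_{\min}=1$, and $V(t_0)=O(\rho^3)$ because $1/s_3(t_0)\le1+k_3\rho/2$. At $t=t_0+\rho/2$ we have $z_3\ge\rho/2$. For fixed $\bar\iota$ and $Q^*$, \eqref{target} would therefore require
\[
\rho^2/4\le O\big(\rho^3e^{-\bar\iota\rho/2}\big)+O(1),
\]
which fails for large $\rho$. \hfill$\blacksquare$

\section{Conclusion}
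Under the bounded-uncertainty assumption of \cite{grc}, the convergence estimate for the GRC follows from the subsystem inequality \eqref{lemma}, applied to whichever subsystem has the largest Lyapunov function. The resulting inequality \eqref{N} first bounds the signals and then gives exponential decay. The radius of the limiting ball is independent of the initial state. The rate is uniform on bounded sets of initial states, and under saturation it cannot in general be uniform over all of them.

\begin{thebibliography}{9}

\bibitem{grc}
M.~H. Shahna and J.~Mattila, ``Model-free generic robust control for servo-driven actuation mechanisms with layered insight into energy conversions,'' in \emph{Amer. Control Conf.}, 2025; arXiv:2409.11828. Equation numbers refer to the arXiv version.

\bibitem{ik}
P.~A. Ioannou and P.~V. Kokotovi\'c, ``Instability analysis and improvement of robustness of adaptive control,'' \emph{Automatica}, vol.~20, no.~5, pp. 583--594, 1984.

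\bibitem{cl}
M.~Corless and G.~Leitmann, ``Bounded controllers for robust exponential convergence,'' \emph{J. Optim. Theory Appl.}, vol.~76, no.~1, pp. 1--12, 1993.

\bibitem{sbfc}
M.~H. Shahna and J.~Mattila, ``Exponential auto-tuning fault-tolerant control of $n$ degrees-of-freedom manipulators subject to torque constraints,'' in \emph{IEEE Conf. Decis. Control}, 2024; arXiv:2311.15852.

\bibitem{blf}
M.~H. Shahna, P.~Mustalahti, and J.~Mattila, ``Robust model-free control framework with safety constraints for a fully electric linear actuator system,'' arXiv:2409.12406, 2024.

\bibitem{dads}
I.~Karafyllis and M.~Krstic, ``DADS under unknown input coefficients,'' arXiv:2510.04117, 2025.

\bibitem{jmw}
Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol.~32, no.~8, pp. 1211--1215, 1996.

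\end{thebibliography}

\end{document}
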